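# Valuing Every Memory Is Cheap, Deciding Which to Keep Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent learns about its memory one episode at a time: it reads at most $k$ of its $n$ memories, answers, and sees one outcome. Ordinary top-$k$ logs are known to leave memory values undetermined. We ask what the best possible log costs, first for valuing memories and then for choosing which to keep, and we answer both questions with matching bounds. We value a memory by its Shapley value in the game whose coalitions are stores. After $T$ exploratory episodes, the minimax squared error for all $n$ values together is $(1+o(1))\,k\log^2(\min\{n,T\}/k)/(4T)$. Our estimator, SIEVE, attains this constant without replaying any query, under arbitrary interactions and multi-hop retrieval. Choosing is polynomially harder. For fixed $k$ and interactions of order $d$, finding a store of at most $B$ memories within $\varepsilon$ of the best takes $\Theta(n^dB\log(en/B)/\varepsilon^2)$ episodes. The lower bound holds even with replay and with every exact value supplied in advance. For top-$1$ retrieval, valuing all memories to total error $\varepsilon$ takes $\Theta(n\log^2 n/\varepsilon^2)$ episodes, and choosing among them takes $\Theta(n^2/\varepsilon^2)$.

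## 1 Introduction

The usual plan for pruning an agent's memory has two steps: estimate a value for each memory, then keep the valuable ones. Behnam (2026) showed that the first step fails on ordinary logs, since a fixed retrieval size determines no Shapley value. Behnam and Wang (2026) randomized retrieval to identify a per-query utility, and found in experiments that it did not yield a retention policy. This paper asks *how many episodes each of the two steps needs when the experiment is designed as well as possible*.

Three difficulties remain after that work. First, the values it recovers from a log rest on low-order interactions, and they can be confounded because retrieval depends on the query. Second, exploration loses answers, and no lower bound says how many must be lost. Third, it is not known whether values, once learned, make the retention decision any easier.

We take *the store as the coalition*. Behnam's game asks how well the agent does when a set of memories is placed in every prompt. Deleting a memory does something else: the retriever runs on the remaining store and fills the vacated slot. We therefore study the accuracy $w(M)$ of the agent whose store is $M$. This is the quantity that retention changes, and it can be measured without ever reading more than $k$ memories. Table 1 gives the cost of valuing and of optimizing it.

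**Table 1.** Episodes necessary and sufficient, for small $\varepsilon$ and large $n/k$.

| Task | Episodes | Result |
|---|---|---|
| All values, $\ell_2$ error $\varepsilon$ | $(1+o(1))\,\dfrac{k}{4\varepsilon^2}\log^2\min\{n/k,\varepsilon^{-2}\}$ | Corollary 1 |
| All values, $\ell_1$ error $\varepsilon$ | $\Theta\big(nk\log^2(n/k)/\varepsilon^2\big)$ | Theorem 1 |
| A store of size at most $B$ within $\varepsilon$ of the best | $\Theta_k\big(n^dB\log(en/B)/\varepsilon^2\big)$ | Theorem 2 |

Five memories show why the last row can differ from the others. Call them $a_+,a_-,b_+,b_-,y$, and let $k=1$. There are four equally likely queries $z\in\{\pm1\}^2$. Query $z$ ranks $a_{-z_1}$ and $b_{-z_2}$ first and $y$ third. Reading $y$ succeeds with probability $(1+z_1z_2)/2$, and anything else succeeds with probability $1/2$. Writing $x_i=\mathbf 1[i\in M]$,
$$w(M)=\tfrac12+\tfrac18\,x_y\,(x_{a_+}-x_{a_-})(x_{b_+}-x_{b_-}).$$
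Every Shapley value is zero, yet deleting $a_-$ and $b_-$ raises accuracy from $1/2$ to $5/8$. The memories never share a prompt. They interact only by displacing one another.

We make three contributions. First, we find the minimax error of memory valuation, including its leading constant, and give an estimator that attains it (Section 3). Second, we find the number of answers that valuation must lose in the worst case, whichever queries are selected for exploration (Section 3). Third, we find the sample complexity of retention, and prove that exact values do not reduce it (Section 4). Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Background and Problem Formulation

**Preliminaries.** For a game $g:2^{[n]}\to\mathbb R$, the Shapley value is $\varphi_i(g)=\mathbb E[g(P\cup\{i\})-g(P)]$, where $P$ is the set of predecessors of $i$ in a uniformly random order. Write $\mathbb E_p$ for expectation over a set $M$ that contains each memory independently with probability $p$. Owen (1972) showed that
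$$\varphi(g)=\int_0^1\nabla g(p)\,dp,\qquad \nabla_i g(p)=\mathbb E_p\big[g(M\cup\{i\})-g(M\setminus\{i\})\big].\tag{1}$$
Logarithms are natural.

**Setting.** Episodes are independent. Let $\xi$ collect the randomness of one episode: the query, the model's sampling and the outcome noise. With store $M\subseteq[n]$, the outcome is $r=f_\xi(M)\in[0,1]$. The accuracy of the store is $w(M)=\mathbb E f_\xi(M)$, and the *value* of memory $i$ is $\varphi_i=\varphi_i(w)$.

**Assumption 1 ($k$ reads).** For each $\xi$, the outcome $f_\xi(M)$ is computed by testing memories for membership in $M$, one at a time and adaptively. A tested memory that is present is *read*. At most $k\le n$ memories are read.

This covers agents that rewrite the query after each read. The basic example is a *top-$k$ agent*. Each query $q$ has a known ranking of the memories, and the agent reads the set $S_q(M)$ of the first $k$ members of $M$, or all of $M$ if $|M|<k$. Reading $S$ gives expected outcome $v_q(S)$, defined for $|S|\le k$. Thus $w(M)=\mathbb E_q\,v_q(S_q(M))$.

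The next assumption is used only in Section 4. It is vacuous at $d=k$.

**Assumption 2 (Resolution $d$).** For each query, $v_q(S)=\sum_{A\subseteq S,\,|A|\le d}\theta_{q,A}$ for all $|S|\le k$ and some real coefficients $\theta_{q,A}$.

**Input and output.** A *design* for a top-$k$ agent runs for finitely many episodes. In each it sees the query, gives the reader any set of at most $k$ memories, and observes the outcome. An episode is *default* if that set is $S_q([n])$, and *exploratory* otherwise. Our upper bounds use nonadaptive designs and take queries as they arrive. Our lower bounds allow the design to be adaptive, to know the query distribution, and to choose and repeat queries.

**Problem.** *Valuation* asks for an estimate of $\varphi\in\mathbb R^n$. *Retention* asks for a store of at most $B$ memories whose accuracy is nearly the best possible.

## 3 SIEVE: Valuing Memory by Thinning the Store

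Equation (1) calls for the agent's behaviour on random stores of every density. SIEVE produces these stores by hiding memories from the retriever, and gives credit only to memories that the agent tested.

**Estimation.** Let $T>k$. Set $p_0=0$ if $T\ge n$, and $p_0=k/T$ otherwise. For $p\in(p_0,1)$ define
$$V(p)=\frac{\min\{k/p,\,n\}}{p(1-p)},\qquad \Lambda=\int_{p_0}^1\sqrt{V(p)}\,dp,\qquad \rho(p)=\frac{\sqrt{V(p)}}{\Lambda}.$$
In each episode, SIEVE draws $p$ from the density $\rho$, hides each memory independently with probability $1-p$, and runs the agent once on what remains. It records $Z=(r-\tfrac12)\,G/\rho(p)$, where
$$G_i=\begin{cases}1/p & \text{if $i$ was read,}\\ -1/(1-p) & \text{if $i$ was tested and hidden,}\\ 0&\text{otherwise.}\end{cases}$$
The estimate $\hat\varphi$ is the average of $Z$ over $T$ episodes.

**Theorem 1 (The cost of valuing).** Let $T>k$ and $\ell=\log(\min\{n,T\}/k)$.

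(a) For every agent satisfying Assumption 1, SIEVE has
$$\mathbb E\|\hat\varphi-\varphi\|_2^2\le\frac{k(\ell+5)^2}{4T}.$$
If $T\ge n$, it is unbiased and $\mathbb E\|\hat\varphi-\varphi\|_1\le\frac12(\ell+5)\sqrt{nk/T}$.

(b) There is an absolute constant $C$ such that the following holds for $\ell\ge C$. Consider any estimator and any design with at most $T$ exploratory episodes in expectation and any number of default episodes. For some top-$k$ agent,
$$\mathbb E\|\hat\varphi-\varphi\|_2^2\ge\Big(1-\frac{C\log\ell}{\ell}\Big)\frac{k\ell^2}{4T}.$$

(c) If $T\ge n\ge8k$, then for every such estimator and design, some top-$k$ agent has $\mathbb E\|\hat\varphi-\varphi\|_1\ge\frac1{28}(\ell-1)\sqrt{nk/T}$.

The bounds are uniform in $k$ and $n$. In particular, multi-hop agents are asymptotically no harder to value than plain top-$k$ agents.

**The cost in accuracy.** Behnam (2026) asks for a gate that decides at query time where to explore. Part (b) covers every gate, so it fixes the worst-case cost.

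**Corollary 1 (Lost answers).** Let $\lambda=\log\min\{n/k,\varepsilon^{-2}\}\to\infty$. To guarantee $\mathbb E\|\hat\varphi-\varphi\|_2^2\le\varepsilon^2$ for all top-$k$ agents, $(1+o(1))\,k\lambda^2/(4\varepsilon^2)$ exploratory episodes are necessary and sufficient. The least worst-case expected number of successes lost, relative to default retrieval, is $\Theta(k\lambda^2/\varepsilon^2)$.

For fixed $\varepsilon$, this cost stays bounded as the store grows.

**A fixed retrieval size.** A top-$k$ agent under SIEVE reads fewer than $k$ memories only when fewer than $k$ survive. These episodes can be avoided.

**Proposition 1 (Exactly $k$ memories).** For a top-$k$ agent, change SIEVE so that whenever fewer than $k$ memories survive, it serves the default set and records $Z=0$. Every episode then retrieves exactly $k$ memories, and the bound on root-mean-square $\ell_2$ error increases by $O(\sqrt{k/n})$.

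Behnam's impossibility theorem concerns the values of the prompt game $v=\mathbb E_qv_q$, and it remains true. For the store game, the ambiguity forced by a fixed size is confined to stores with fewer than $k$ memories, and it vanishes in $\ell_2$ as $n/k$ grows.

## 4 What Choosing a Store Costs

Fix a top-$k$ agent with a finite set of queries. Let $\mathcal M_{B,L}$ be the family of stores with at most $B$ memories that contain at least $k$ of the first $L$ memories of every query, and suppose it is nonempty. The *depth* $L$ limits how far down a ranking a competing store may send the retriever. At $L=n$, the family contains every store with between $k$ and $B$ memories.

Let $T^\star$ be the least number of episodes with which, for every such agent satisfying Assumption 2, one can output a store $\hat M$ with $|\hat M|\le B$ and
$$\Pr\Big(w(\hat M)\ge\max_{M\in\mathcal M_{B,L}}w(M)-\varepsilon\Big)\ge\tfrac23 .$$

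**What values can report.** An *index* assigns a number $I_A(g)$ to each game $g$ and each set $A$ of one or two memories. We require it to be linear in $g$, zero on constant games, and unchanged when $g$ and $A$ are relabelled together. Shapley values, Banzhaf values, leave-one-out effects and pairwise Shapley interactions are all indices.

**Theorem 2 (The cost of choosing).** For every $k$ there are positive constants $c_k,C_k,L_0,\varepsilon_0$ with the following property. If
$$1\le d\le k,\qquad k+3\le B\le n,\qquad \max\{L_0,n/B\}\le L\le n,\qquad 0<\varepsilon\le\varepsilon_0,$$
then
$$c_k\,\frac{L^d\,B\log(en/B)}{\varepsilon^2}\;\le\;T^\star\;\le\;C_k\,\frac{L^d\,B\log(en/B)}{\varepsilon^2}.$$
The lower bound holds on a family of agents for which every index of $w$ is zero and $\mathbb E_qv_q(S)=1/2$ for all $|S|\le k$. It therefore still holds when all of these quantities are given exactly.

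The cost is a product of two terms: the number $L^d$ of unknowns within one query's reach, and the number $B\log(en/B)$ of bits needed to name a store. With $B=L=n$ it is $n^{d+1}/\varepsilon^2$.

**Why the product is not automatic.** The upper bound follows from standard slate evaluation, so the content of the theorem is the lower bound. The usual contextual-bandit argument lets many queries choose their actions independently, and stores cannot do this. Suppose $k=1$ and each of $m$ queries can independently be made to retrieve any of $L$ options. Selecting one query's last option deletes its earlier options, so those cannot be options of another query. Hence $m(L-1)\le n$, and the argument stops at order $n/\varepsilon^2$.

**The construction.** We enlarge the five-memory example. Some memories serve only to displace others, and the ones kept encode an assignment to about $B\log(en/B)$ bits. Each of about $L^d$ groups of memories carries its own system of parity equations in these bits. A group helps to the extent that the assignment satisfies its system. One system is satisfiable, and the others are random. Small subsystems look the same in both cases, so a design must learn a constant fraction of a system before it can dismiss that group.

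**Depth decides when retention is affordable.** Theorem 2 also has a positive reading. At fixed depth and fixed $k$, the best store can be learned from $O(n/\varepsilon^2)$ episodes under arbitrary interactions. The superlinear cost comes from competing with stores that send the retriever far down its ranking.

## 5 Conclusion

Once values are defined on stores, a log with short prompts determines them at a small and exactly known cost. Choosing a store costs polynomially more, and in the worst case the values remove none of that cost. A guarantee for retention must therefore restrict the depth or assume more about the reader. Accurate valuation alone cannot supply one.

## Appendix A. Related Work

**Memory values from logs.** Behnam (2026) characterizes which values of the prompt game a given log determines. Our resolution assumption is a per-query version of the one used there. Behnam and Wang (2026) define utility by adding or removing one memory from the store, and they identify a per-query effect by randomizing retrieval slots. Theorem 2 gives a worst-case counterpart to their empirical finding on retention. Sharma et al. (2026) learn a different value, built from coalitions of bounded size, from bandit feedback.

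**Games induced by retrieval.** The store game is the game of nearest-neighbour data valuation (Jia et al., 2019), and Lyu et al. (2023) use its multilinear extension to prune retrieval corpora. The fast exact methods in this line need a utility of known form. For a black-box reader, the closest method is the permutation sampler of Jia et al., which exploits the fact that distant points seldom change the top $k$. It must rerun the same query at each change, about $k\log(n/k)$ times per permutation. By our count, its variance bound gives order $k^2\log^2(n/k)/\varepsilon^2$ reader calls for $\ell_2$ error $\varepsilon$. Theorem 1 removes the replay, a factor of $k$ and the growth in $n$, and shows that the result is optimal. Zhang et al. (2026) use related locality for Banzhaf values, and Yang et al. (2026) bound the number of subsets needed for exact local Shapley values. We know of no earlier minimax lower bound for the store game.

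**Selection and bandits.** Wang et al. (2024) show that Shapley values can be no better than chance for data selection. Theorem 2 is a statement about sample complexity, and it covers every algorithm that uses values together with further experiments. Its upper bound uses the pseudoinverse estimator of Swaminathan et al. (2017). General lower bounds for contextual bandits (Agarwal et al., 2012) construct their own policy classes, whereas ours must consist of stores.

**Tools we borrow.** SIEVE is a score-function estimator of Owen's integral, and it reuses each sample for all memories as Wang and Jia (2023) do. Restricting the score to tested coordinates is the revealment idea of O'Donnell and Servedio (2007) and Schramm and Steif (2010). Theorem 1(b) uses the van Trees method (Gill and Levit, 1995), and Theorem 1(c) uses Assouad's method. Sparse parity systems that look satisfiable on every small part come from property testing (Bogdanov et al., 2002). We embed many such systems in one store so that they share their variables.

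## Appendix B. Proofs

### B.1 The upper bound for valuation

Let $X_i=\mathbf 1[i\in M]$. Conditioning on the other coordinates gives, for every game $g$ and constant $a$,
$$\nabla_ig(p)=\frac{\mathbb E_p[(g(M)-a)(X_i-p)]}{p(1-p)}.\tag{2}$$
The functions $(X_i-p)/\sqrt{p(1-p)}$ are orthonormal, so Bessel's inequality gives
$$\|\nabla g(p)\|_2^2\le\frac{\mathbb E_p(g(M)-a)^2}{p(1-p)}.\tag{3}$$

**Proof of Theorem 1(a).** Fix $p$, and let $H_i$ indicate that memory $i$ is tested. Then $G_i=H_i(X_i-p)/(p(1-p))$.

*Mean.* The computation up to the first test of $i$ does not depend on $X_i$. So $H_i$ is a function of $\xi$ and the other coordinates, and when $H_i=0$ the outcome does not depend on $X_i$ either. Hence $\mathbb E_p[(r-\frac12)(1-H_i)(X_i-p)]=0$. By (2),
$$\mathbb E_p[(r-\tfrac12)G]=\nabla w(p),\qquad\text{so}\qquad \mathbb EZ=\int_{p_0}^1\nabla w(p)\,dp .$$

*Variance.* Since $H_i$ and $X_i$ are independent, $\mathbb E_pG_i^2=\mathbb E_pH_i/(p(1-p))$. Independence also gives $p\sum_i\mathbb E_pH_i=\mathbb E_p\sum_iH_iX_i\le k$, and trivially $\sum_iH_i\le n$. Thus $\mathbb E_p\|G\|_2^2\le V(p)$, and
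$$\mathbb E\|Z\|_2^2\le\frac14\int_{p_0}^1\frac{V(p)}{\rho(p)}\,dp=\frac{\Lambda^2}4 .$$

We use two integrals, valid for $0<x\le1$:
$$\int_x^1\frac{dp}{p\sqrt{1-p}}=\log\frac{(1+\sqrt{1-x})^2}{x}\le\log\frac4x,\qquad \int_0^x\frac{dp}{\sqrt{p(1-p)}}=2\arcsin\sqrt x\le\pi\sqrt x .$$

If $T\ge n$, the estimate is unbiased by (1). Splitting the integral at $k/n$ gives $\Lambda\le\sqrt k\,(\ell+\log4+\pi)\le\sqrt k\,(\ell+5)$. This proves the $\ell_2$ bound, and the $\ell_1$ bound follows by Cauchy–Schwarz.

If $T<n$, then $\Lambda\le\sqrt k\,(\ell+\log 4)$. By (3) with $a=\frac12$, the bias has norm at most $\int_0^{p_0}\|\nabla w(p)\|_2\,dp\le\frac\pi2\sqrt{k/T}$. The mean squared error is therefore at most
$$\frac k{4T}\big((\ell+\log4)^2+\pi^2\big)\le\frac{k(\ell+5)^2}{4T}.\qquad\blacksquare$$

### B.2 The lower bounds for valuation

**The agents.** Fix $J$ with $ek\le J\le n$. A query is a uniformly random ordering of $[J]$, followed by the remaining memories. For $\theta\in\mathbb R^J$, write $\theta(S)=\sum_{i\in S\cap[J]}\theta_i$. Outcomes are Bernoulli with mean
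$$v_q(S)=\begin{cases}1&\text{if }S=S_q([n]),\\ \frac12+\frac14\sin\theta(S)&\text{otherwise.}\end{cases}\tag{4}$$
Default episodes carry no information about $\theta$.

Fix $i\in[J]$. Let $P$ be its set of predecessors in a random order, let $S=S_q(P\cup\{i\})$, and let $E_i$ be the event that $i\in S$ and $S\neq S_q([n])$. The set $S_q(P)$ does not contain $i$, so
$$\varphi_i(\theta)=\tfrac14\,\mathbb E\big[\mathbf 1_{E_i}\sin\theta(S)\big]+(\text{terms that do not depend on }\theta_i).\tag{5}$$

Suppose $i$ has rank $j$ in $q$. Then $i\in S$ exactly when $i$ is among the first $k$, in the random order, of the $j$ highest-ranked memories. This has probability $\min\{1,k/j\}$. The event $i\in S=S_q([n])$ has probability $1/k$ if $j\le k$, and zero otherwise. So $\mu=\Pr(E_i)$ satisfies
$$J\mu=\sum_{j=1}^J\min\{1,k/j\}-1\ \ge\ k-2+k\log\frac Jk\ \ge\ k\log\frac{J}{ek}.\tag{6}$$

Under either prior below, let $N_i$ be the expected number of exploratory episodes that read $i$. Then $\sum_iN_i\le kT$. We may assume $\hat\varphi\in[-1,1]^n$, since clipping cannot increase the error.

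**Proof of Theorem 1(b).** Draw the $\theta_i$ independently from $N(0,\tau^2)$. Condition on the design's own randomness, so that the log takes finitely many values. Let $s_i$ be the derivative in $\theta_i$ of the logarithm of the joint density of $\theta$ and the log. Integration by parts gives $\mathbb E[(\hat\varphi_i-\varphi_i)s_i]=\mathbb E[\partial\varphi_i/\partial\theta_i]$, and hence
$$\mathbb E(\hat\varphi_i-\varphi_i)^2\ge\frac{(\mathbb E[\partial\varphi_i/\partial\theta_i])^2}{\mathbb Es_i^2}.$$

For the numerator, $\mathbb E\cos\theta(S)\ge e^{-k\tau^2/2}$ for every fixed $S$ with $|S|\le k$. By (5), $\mathbb E[\partial\varphi_i/\partial\theta_i]\ge\frac\mu4e^{-k\tau^2/2}$.

For the denominator, $s_i$ is the prior score plus one martingale difference per episode. An exploratory episode that reads $i$ contributes conditional variance $\cos^2x/(4-\sin^2x)\le\frac14$, where $x=\theta(S)$. Other episodes contribute nothing. So $\mathbb Es_i^2\le\tau^{-2}+N_i/4$.

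Summing over $i\in[J]$ and using the convexity of $x\mapsto1/x$,
$$\mathbb E\|\hat\varphi-\varphi\|_2^2\ge\frac{(J\mu)^2e^{-k\tau^2}}{4kT+16J/\tau^2}.$$
Take $\tau^2=1/(k\ell)$ and $J=\min\{n,\lfloor T/\ell^2\rfloor\}$. For large $\ell$ we have $J\ge ke^\ell/(2\ell^2)$, so (6) gives $J\mu\ge k(\ell-2\log\ell-2)$. Also $16J/\tau^2\le16kT/\ell$. The Bayes risk is therefore at least
$$\frac{k(\ell-2\log\ell-2)^2\,e^{-1/\ell}}{4T(1+4/\ell)},$$
and the worst-case risk is at least the Bayes risk. $\blacksquare$

**Proof of Theorem 1(c).** Take $J=n$, and draw the $\theta_i$ independently and uniformly from $\{\pm a\}$, where $a^2=n/(16kT)\le1/(16k)$.

Fix the coordinates other than $i$. Let $\Delta_i$ be the change in $\varphi_i$ when $\theta_i$ goes from $-a$ to $a$, and let $t_i$ be the total variation distance between the two laws of the log. By (5),
$$\Delta_i=\tfrac12\sin a\;\mathbb E\big[\mathbf 1_{E_i}\cos\theta(S\setminus\{i\})\big].$$
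Put $\Delta=\frac\mu2\sin a$. Then $|\Delta_i|\le\Delta$, and the prior mean of $\Delta_i$ is at least $\Delta\cos^{k-1}a\ge\frac{31}{32}\Delta$. Averaged over the two values of $\theta_i$, the expected absolute error in coordinate $i$ is at least
$$\tfrac12|\Delta_i|(1-t_i)\ge\tfrac12(\Delta_i-\Delta\,t_i).$$

The two laws differ only in exploratory episodes that read $i$. There the Bernoulli means lie in $[\frac14,\frac34]$ and differ by at most $a/2$, so each such episode adds at most $4a^2/3$ to the Kullback–Leibler divergence. Conditional on $\theta_i=a$, the expected number of these episodes is at most $2N_i$. By Pinsker's and Jensen's inequalities, the average of $t_i$ over $i$ and the prior is at most
$$\sqrt{\frac{4a^2kT}{3n}}=\frac1{\sqrt{12}} .$$
The Bayes $\ell_1$ risk is thus at least $\frac{n\Delta}2\big(\frac{31}{32}-\frac1{\sqrt{12}}\big)\ge\frac{n\Delta}3\ge\frac{n\mu a}7$. By (6), this is at least $\frac1{28}(\ell-1)\sqrt{nk/T}$. $\blacksquare$

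### B.3 Lost answers and a fixed size

**Proof of Corollary 1.** Fix $0<\delta<1$, and let $T=(1\pm\delta)k\lambda^2/(4\varepsilon^2)$, rounded to an integer. For large $\lambda$ we have $\lambda\le\ell\le\lambda+2\log\lambda$. So Theorem 1(a) gives squared error below $\varepsilon^2$ for the plus sign, and Theorem 1(b) gives squared error above $\varepsilon^2$ for the minus sign.

Each episode loses at most one success, which gives the upper bound on the loss. For the agents (4), a default episode loses nothing and an exploratory episode loses at least $1/4$ in expectation. A design with expected loss at most $x$ therefore has at most $4x$ exploratory episodes in expectation on these agents. They are the only agents used in the proof of Theorem 1(b). $\blacksquare$

**Proof of Proposition 1.** The modified estimate is SIEVE applied to the agent whose outcome is replaced by $\frac12$ when it reads fewer than $k$ memories. That agent satisfies Assumption 1. Its game $\tilde w$ equals $w$ when $|M|\ge k$, and $|w-\tilde w|\le\frac12$ otherwise. By (1), and (3) with $a=0$,
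$$\|\varphi(w)-\varphi(\tilde w)\|_2\le\frac12\int_0^1\sqrt{\frac{\Pr(\mathrm{Bin}(n,p)<k)}{p(1-p)}}\,dp .$$
The range $p\le2k/n$ contributes $O(\sqrt{k/n})$. On the remaining range, the Chernoff bound makes the probability at most $e^{-np/8}$, and the contribution is $O(n^{-1/2})$. $\blacksquare$

### B.4 The upper bound for retention

For query $q$, retrieve a uniformly random $k$-subset $S$ of its first $L$ memories. Consider the functions on these subsets spanned by $\mathbf 1[A\subseteq S]$ with $|A|\le d$. This space has dimension $D\le(L+1)^d$, and it contains $v_q$ by Assumption 2.

Let $e_1,\dots,e_D$ be an orthonormal basis under the uniform distribution, and put $\kappa_q(S,S')=\sum_je_j(S)e_j(S')$. The space is invariant under permutations of the $L$ memories, so $\kappa_q(S,S)$ is constant and equals its mean $D$. Consequently
$$|\kappa_q|\le D,\qquad \mathbb E_S\,\kappa_q(S,S')^2=D,\qquad \mathbb E_S\big[v_q(S)\kappa_q(S,S')\big]=v_q(S').$$
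For each $M\in\mathcal M_{B,L}$, the estimate
$$\hat w(M)=\frac1T\sum_{t=1}^Tr_t\,\kappa_{q_t}\big(S_t,S_{q_t}(M)\big)$$
is therefore unbiased. For $\varepsilon\le1$, Bernstein's inequality gives $\Pr(|\hat w(M)-w(M)|>\varepsilon/2)\le2e^{-T\varepsilon^2/(12D)}$. There are at most $(en/B)^B$ stores of size at most $B$. By a union bound, the maximizer of $\hat w$ over $\mathcal M_{B,L}$ succeeds once $T\ge12D\,(B\log(en/B)+\log6)/\varepsilon^2$. $\blacksquare$

### B.5 The lower bound for retention

In this subsection $c_k$ denotes positive constants that depend only on $k$. We first fix an integer $\alpha=\alpha(k)$, as required in Lemma 3, and then take $L_0$ large in terms of $k$ and $\alpha$. Put
$$K=\binom kd,\qquad\gamma=40K\varepsilon,$$
and choose $\varepsilon_0$ so that $\gamma\le\frac12$.

**The memories.** Let $b=\lfloor\min\{B-k,\,n/4\}/3\rfloor\ge1$. Let $h\ge1$ be the largest integer with $2^h\le\min\{n/(6b),\,L/4\}$, and put $N=bh$. We have $b\ge c_kB$. Since $3b\le B$ and $L\ge n/B$, we also have $2^h\ge n/(8B)$. Hence
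$$N\ge c_kB\log(en/B)\ge c_k\log L_0 .\tag{7}$$

We use three kinds of memories.

- There are $3b$ *cells*, arranged in three parts of $b$ cells. Each cell has $2^h$ memories, labelled by $\{\pm1\}^h$. A *bit* is a cell together with a position in its labels, so each part has $N$ bits.
- There are $k-d$ *fillers*.
- There are $\lfloor L/4\rfloor$ *carriers*, in a fixed order. Let $\mathcal Y$ be the family of sets of $d$ carriers. Then $|\mathcal Y|\ge c_kL^d$ and $|\mathcal Y|\ge10K$.

These number at most $n/2+k+n/4\le n$. Any remaining memories play no role.

**The checks.** A *check* $u=(u_1,u_2,u_3)$ consists of one bit from each part. A set of checks is *even* if every bit occurs in it an even number of times. Put $Q=\alpha N$ and $m=\lfloor N/(4e\alpha)^2\rfloor$. By (7), we may assume $m\ge1$, and then $m\ge c_kN$.

**Lemma 1.** There is a list of $Q$ checks with no nonempty even subset of size at most $m$.

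*Proof.* Draw the checks independently and uniformly. For $j$ given checks to be even, their $j$ bits in each part must be equal in pairs under some perfect matching. This has probability at most $(j/N)^{j/2}$ in each part. The expected number of nonempty even subsets of size at most $m$ is therefore at most
$$\sum_{j=1}^m\Big(\frac{eQ}j\Big)^j\Big(\frac jN\Big)^{3j/2}=\sum_{j=1}^m\big(e\alpha\sqrt{j/N}\big)^j\le\sum_{j\ge1}4^{-j}<1.\qquad\blacksquare$$

Fix such a list.

**The agents.** A query is a uniformly random pair $(u,z)$, with $u$ in the list and $z\in\{\pm1\}^3$. Its *blockers* are, for $j=1,2,3$, the memories in the cell of $u_j$ whose label at the position of $u_j$ is $-z_j$. There are $3\cdot2^{h-1}\le3L/8$ blockers.

The query ranks its blockers first, then the fillers, then the carriers in their fixed order, and then everything else. All fillers and carriers lie among its first $L$ memories.

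Given signs $\sigma_{u,Y}\in\{\pm1\}$ for each check $u$ and each $Y\in\mathcal Y$, outcomes are Bernoulli with mean
$$v_{u,z}(S)=\frac12+\frac{\gamma}{2K}\,z_1z_2z_3\sum_{Y\in\mathcal Y,\ Y\subseteq S}\sigma_{u,Y}.\tag{8}$$
This lies in $[\frac14,\frac34]$ for $|S|\le k$, and it satisfies Assumption 2. The accuracy of a store is
$$w(M)=\frac12+\frac\gamma{2K}\sum_{Y\in\mathcal Y}\frac1Q\sum_u\sigma_{u,Y}\,a_u(M,Y),\tag{9}$$
where
$$a_u(M,Y)=\frac18\sum_zz_1z_2z_3\,\mathbf 1[Y\subseteq S_{u,z}(M)]\in[-1,1].$$
Call $Y$ *active* in $M$ if it is contained in the first $k$ carriers of $M$. At most $K$ sets are active, and $a_u(M,Y)=0$ for all other $Y$.

**Lemma 2 (Values are zero).** For every choice of signs, every index of $w$ is zero, and $\mathbb E_qv_q(S)=\frac12$ for all $|S|\le k$.

*Proof.* The second claim follows from $\sum_zz_1z_2z_3=0$. For the first, linearity reduces the claim to the games $F=a_u(\cdot,Y)$.

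Let $\iota_j$ be the permutation of memories that flips the position of $u_j$ in every label of its cell. It maps the blockers of $(u,z)$ to those of $(u,z')$, where $z'$ is $z$ with coordinate $j$ flipped. Which carriers are retrieved depends only on the number of blockers in $M$ and on the fillers and carriers in $M$. Hence $F(\iota_jM)=-F(M)$.

The three permutations act on different cells. So any set $A$ of at most two memories is fixed pointwise by one of them, which gives $I_A(F)=-I_A(F)=0$. $\blacksquare$

**The prior.** For an assignment $s\in\{\pm1\}^{3N}$ to the bits, put $\chi_u(s)=s_{u_1}s_{u_2}s_{u_3}$. Under $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_Y$, we draw a uniform $s$, set $\sigma_{u,Y}=\chi_u(s)$ for every $u$, and leave all other signs independent and uniform. The hard prior draws $Y^\star$ uniformly from $\mathcal Y$ and then uses $\mathbb P_{Y^\star}$.

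**Lemma 3 (A good store reveals $Y^\star$).** If $\alpha$ is large enough in terms of $k$, the following holds with prior probability at least $0.99$. Every store $M$ with $|M|\le B$ in which $Y^\star$ is not active has $w(M)<\max_{\mathcal M_{B,L}}w-\varepsilon$.

*Proof.* Let $M^\star$ consist of the fillers, $Y^\star$, and the one memory in each cell whose label agrees with $s$. It has $k+3b\le B$ memories and belongs to $\mathcal M_{B,L}$.

If $z=(s_{u_1},s_{u_2},s_{u_3})$, then $M^\star$ contains no blocker of $(u,z)$, and all of $Y^\star$ is retrieved. For every other $z$ it contains a blocker, which displaces the last member of $Y^\star$. So $a_u(M^\star,Y^\star)=\chi_u(s)/8$, and
$$w(M^\star)=\frac12+\frac\gamma{16K}.$$

For fixed $M$ and $Y\ne Y^\star$, Hoeffding's inequality gives
$$\Pr\Big(\frac1Q\sum_u\sigma_{u,Y}\,a_u(M,Y)>\frac1{16K}\Big)\le e^{-Q/(512K^2)} .$$
There are at most $K(en/B)^B$ pairs $(M,Y)$ with $|M|\le B$ and $Y$ active in $M$. By (7), a large enough $\alpha(k)$ makes the union bound at most $0.01$.

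Outside that event, (9) gives $w(M)\le\frac12+\frac\gamma{32K}$ whenever $Y^\star$ is not active in $M$. The gap to $w(M^\star)$ is at least $\gamma/(32K)>\varepsilon$. $\blacksquare$

**Lemma 4 (Finding $Y^\star$ is slow).** Suppose $T\le m^2|\mathcal Y|/(40e^2Q\gamma^2)$. For every design with $T$ episodes, $Y^\star$ is active in the output $\hat M$ with prior probability at most $0.6$.

*Proof.* *Reduction to probes.* A *probe* of $(u,Y)$ returns a fresh random sign $o$ with mean $\gamma\sigma_{u,Y}$. An episode with query $(u,z)$ and set $S$ can be simulated with at most one probe. List the sets $Y\in\mathcal Y$ contained in $S$, pad the list to length $K$ with blanks, and pick an entry uniformly. Probe it, or draw a fair sign $o$ if it is blank. The outcome $(1+z_1z_2z_3\,o)/2$ then has mean (8). So it suffices to consider algorithms that make at most $T$ adaptive probes. Their *transcript* includes their own randomness.

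*Total information.* Under $\mathbb P_0$, the likelihood of the transcript factors over the signs. Given the transcript, the signs are therefore independent. Denote their posterior means by $\beta_{u,Y}$.

A probe changes one posterior mean, from $\beta$ to $\beta'=(\beta+\gamma o)/(1+\gamma o\beta)$, where $o$ has probability $(1+\gamma o\beta)/2$. This is a martingale step with conditional variance
$$\frac{\gamma^2(1-\beta^2)^2}{1-\gamma^2\beta^2}\le\gamma^2 .$$
Hence $\mathbb E_0\sum_{u,Y}\beta_{u,Y}^2\le\gamma^2T$.

Put $x_Y=\sum_u|\beta_{u,Y}|$, so that $x_Y^2\le Q\sum_u\beta_{u,Y}^2$. By Markov's inequality,
$$\frac1{|\mathcal Y|}\sum_Y\mathbb P_0\Big(x_Y>\frac m{2e}\Big)\le\frac{4e^2Q\gamma^2T}{m^2|\mathcal Y|}\le\frac1{10}.\tag{10}$$

*Likelihood ratio.* The density of the signs under $\mathbb P_Y$ relative to $\mathbb P_0$ is $\mathbb E_s\prod_u(1+\sigma_{u,Y}\chi_u(s))$. Taking its conditional expectation under $\mathbb P_0$ gives the likelihood ratio of the transcript:
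$$R_Y=\mathbb E_s\prod_u\big(1+\beta_{u,Y}\chi_u(s)\big)=\sum_{U\text{ even}}\ \prod_{u\in U}\beta_{u,Y}.$$
The empty set contributes $1$. By Lemma 1, every other even set has more than $m$ checks. So when $x_Y\le m/(2e)$,
$$|R_Y-1|\le\sum_{j>m}\frac{x_Y^j}{j!}\le\sum_{j>m}\Big(\frac{ex_Y}j\Big)^j\le2^{-m}\le\frac12 .$$

*Conclusion.* It follows that
$$\mathbb P_Y(Y\text{ not active in }\hat M)\ge\tfrac12\,\mathbb P_0\Big(Y\text{ not active in }\hat M,\ x_Y\le\frac m{2e}\Big).$$
At most $K\le|\mathcal Y|/10$ sets are active in $\hat M$. Averaging over $Y$ and using (10), the right side is at least $\frac12\cdot\frac8{10}=0.4$. $\blacksquare$

**Proof of the lower bound in Theorem 2.** Under the hypothesis of Lemma 4, Lemmas 3 and 4 show that a design succeeds with prior probability at most $0.61<2/3$. It therefore fails the requirement on some agent of the form (8). Hence
$$T^\star>\frac{m^2|\mathcal Y|}{40e^2Q\gamma^2}\ge c_k\frac{NL^d}{\varepsilon^2}\ge c_k\frac{L^dB\log(en/B)}{\varepsilon^2}.$$
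By Lemma 2, the indices of $w$ and the prompt game are the same for all of these agents, so supplying them changes nothing. $\blacksquare$

## Appendix C. Discussion

**Scope.** Both theorems assume a fixed pool of memories and independent episodes. In Assumption 1, $k$ counts every memory whose presence the episode uses, including those passed to a reranker. The lower bounds are worst-case statements. A gate may lose fewer answers on a favourable corpus, and values may guide retention well under further assumptions.

**Limitations.** The constants in Theorem 2 depend on $k$, and we have not determined that dependence. Its upper bound counts episodes and searches over all stores, so it is not an efficient algorithm. We do not treat merging, and we report no experiments.
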